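# A SHORT PROOF, WITH THE SHARP CONSTANT, OF THE MSE BOUND FOR TREE STRUCTURED PREDICTORS

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we give a short proof of the theorem of Michel, Hero and Badel on the excess mean squared error (MSE) of a fixed regression tree predictor. The proof averages one Cauchy-Schwarz inequality over pairs of points in a cell, and it uses no lemmas. The original statement carries the constant 2, and in that form it is false: a linear Gaussian model violates it. Under the original hypotheses we prove the bound with the constant 4, and we show that 4 is the smallest valid constant for every order of smoothness. The bound also holds for more general quantization vectors than the original ones, which need not exist.

**Keywords:** non-linear prediction, regression trees, vector quantization, Hellinger distance, excess mean squared error.

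## 1 Introduction

A regression tree predicts a response $Y$ from a vector $\mathbf X$ using only the cell of a partition into which $\mathbf X$ falls. It is natural to ask how much accuracy is lost in this way. Michel, Hero and Badel [5, Theorem 1] bounded the loss by a moment of the quantization error of $\mathbf X$, assuming that the conditional density of $Y$ varies smoothly over each cell in the Hellinger metric. Their argument has three stages: a continuity lemma for the regression function, a mean value lemma which selects a special point in each cell, and an integral representation of the loss about these points. We know of no other proof of their theorem.

The tools used below are all classical. The orthogonal decomposition of the MSE under quantization goes back to Wolf and Ziv [6], and underlies the non-asymptotic bounds of Lee *et al.* [3]. The Cauchy-Schwarz comparison of two means through the Hellinger distance is the idea behind [5, Lemma 1]; see also Cotter *et al.* [1, Lemma A.3]. We use the one-step form of it found in Fozunbal [2, proof of Proposition A.1], who combined it with orthogonality to bound the loss due to a mismatched channel gain. The expression of a variance through two independent copies is a textbook identity.

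This paper makes three contributions.

1. The bound is proved in three displayed formulas, by comparing the variance of the regression function in a cell with the variance of the square root of the conditional density. No continuity argument or mean value theorem is involved.

2. The constant is corrected. The value 2 stated in [5] cannot be proved, since it has a counterexample. We obtain the value 4 and show that it is optimal.

3. Each cell may be represented by any of its points at which the conditional density is defined, and each cell keeps its own Lipschitz constant.

Section 2 fixes the notation and hypotheses. Section 3 presents the bound and compares the two arguments. Section 4 gives the examples which determine the constant. The theorem and its complete proof are in the Appendix, which depends only on Section 2.

## 2 Problem statement

### 2.1 Quantized prediction context

Let $(\mathbf X,Y)\in\mathbb R^m\times\mathbb R$ have a joint Lebesgue density. Where $f_X(\mathbf x)>0$, define the root density and, when the integral exists, the regression function:

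$$
r_{\mathbf x}(y)=f_{Y|X}^{1/2}(y|\mathbf x),\qquad \mu(\mathbf x)=\int y\,r_{\mathbf x}^2(y)\,dy .
$$

Let $\{\pi_i\}$ be a finite or countable measurable partition of $\mathbb R^m$, and let $Q$ be a quantizer having these cells. Put $P_i=P(\mathbf X\in\pi_i)$ and $S_i=\pi_i\cap\{f_X>0\}$. Cells with $P_i=0$ are ignored. We write $E_i$ and $\mathrm{var}_i$ for the mean and variance given $\mathbf X\in\pi_i$. The excess MSE of the tree is

$$
\Delta=E\left[(Y-E[Y|Q(\mathbf X)])^2\right]-E\left[(Y-E[Y|\mathbf X])^2\right]. \tag{1}
$$

### 2.2 Hypotheses and form of the bound

The two hypotheses are those of [5]. First, for some $\alpha>0$ and finite constants $K_i$,

$$
\int (r_{\mathbf x}-r_{\mathbf x'})^2\,dy\le K_i\,\|\mathbf x-\mathbf x'\|^\alpha\qquad\text{for all }\mathbf x,\mathbf x'\in S_i. \tag{2}
$$

Second,

$$
E[Y^2|\mathbf X]\le m_Y^2<\infty\quad\text{(a.s.)}. \tag{3}
$$

Given vectors $\xi_i$, let $Q^o(\mathbf x)=\xi_i$ for $\mathbf x\in\pi_i$. We seek a bound of the form

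$$
0\le\Delta\le C\,\Big(\sup_i K_i\Big)\,m_Y^2\,E\left[\|\mathbf X-Q^o(\mathbf X)\|^\alpha\right]. \tag{4}
$$

Theorem 1 of [5] asserts (4) with $C=2$ when the $\xi_i$ are *mean value points*, that is, when

$$
\xi_i\in S_i,\qquad \mu(\xi_i)=E_i[Y]. \tag{5}
$$

## 3 Bounding the Excess MSE

### 3.1 The Corrected Bound

Theorem 1 in the Appendix gives (4) with $C=4$, for every $\alpha>0$ and every choice of $\xi_i\in S_i$. This includes the points (5) whenever they exist. Even for those points, no smaller constant is valid for any $\alpha$ (Section 4.2).

In [5, Section 3.2] the bound is also quoted with the cell centroids as the $\xi_i$. Theorem 1 covers this case when each centroid lies in $S_i$. For completeness, Corollary 1 treats arbitrary $\xi_i\in\mathbb R^m$. The optimal constant is then still 4 for $\alpha\le2$, and it is $2^\alpha$ for $\alpha>2$.

### 3.2 Relation to the Original Argument

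The excess MSE is an average of the within-cell variances of $\mu(\mathbf X)$. In [5] each variance is written exactly as a mean squared deviation from a value $\mu(\xi_i)$. This is what calls for the continuity of $\mu$ and for a mean value theorem. The latter also requires a condition such as connectedness of $S_i$, which is not among the hypotheses (Section 4.3).

An exact representation is unnecessary, since a variance is at most the mean squared deviation from any constant. We apply this fact to $r_{\mathbf X}(y)$, with the constant $r_{\xi_i}(y)$. The value $\mu(\xi_i)$ never appears, so it does not even matter whether $\xi_i$ lies in the null set on which (3) fails.

The discrepancy in the constant arises in [5, eqs. (23)-(24)]. There a difference of means is bounded by the sum of two integrals, each at most $m_YH$, where $H^2$ is the left side of (2). The square of the sum is thus at most $4m_Y^2H^2$, but it is recorded as at most $2m_Y^2H^2$.

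## 4 Examples

The examples use a scalar predictor, the single cell $\pi_1=\mathbb R$, and the model

$$
Y=\epsilon\,g(X)+Z,
$$

where $\epsilon>0$ and $Z$ is standard normal and independent of $X$. On $S_1$ the function $g$ satisfies $|g|\le b$ and $|g(x)-g(x')|^2\le|x-x'|^\alpha$. For the standard normal density $\phi$, completing the square gives

$$
\int\left(\phi^{1/2}(y-u)-\phi^{1/2}(y-v)\right)^2dy=2\left(1-e^{-(u-v)^2/8}\right)\le\frac{(u-v)^2}{4}.
$$

Hence (2) and (3) hold with $K_1=\epsilon^2/4$ and $m_Y^2=1+\epsilon^2b^2$. Since $\Delta=\epsilon^2\,\mathrm{var}\,g(X)$, the bound (4) requires

$$
C\ \ge\ \frac{4}{1+\epsilon^2b^2}\cdot\frac{\mathrm{var}\,g(X)}{E|X-\xi_1|^\alpha}. \tag{6}
$$

### 4.1 Failure of the Constant 2

Let $X$ be uniform on $[-1,1]$, let $Y=X/2+Z$, and take $\alpha=2$. Then $K_1=1/16$ and $m_Y^2=5/4$. The only mean value point is $\xi_1=0$, which is also the centroid. We find

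$$
\Delta=\frac1{12}=\frac{8}{96},\qquad\text{whereas}\qquad 2K_1m_Y^2E[X^2]=2\cdot\frac1{16}\cdot\frac54\cdot\frac13=\frac5{96}.
$$

So (4) is false with $C=2$. Refining the partition does not help: cutting $[-1,1]$ into $L$ equal intervals divides both numbers by $L^2$.

### 4.2 Optimality of the Constant 4

Fix any $\alpha>0$. Let $0<p<1$, $t=p^{2/\alpha}$ and $\delta>0$. Let the density of $X$ and the function $g$ be constant on each of three intervals, as follows.

| interval | probability | value of $g$ |
|---|---|---|
| $[-t-\delta,\,-t]$ | $(1-p)/2$ | $-p$ |
| $[0,\,\delta]$ | $1/2$ | $0$ |
| $[1+\delta,\,1+2\delta]$ | $p/2$ | $1-p$ |

The first two intervals are at distance $t$, and $t^\alpha=p^2$. The third is at distance at least 1 from both, and $g$ varies by at most 1. Thus $g$ satisfies the required conditions with $b=1$.

We have $E[g(X)]=0$ and $\mathrm{var}\,g(X)=p(1-p)/2$. The mean value points are exactly the points of $[0,\delta]$. For any choice among them, $E|X-\xi_1|^\alpha\to[(1-p)p^2+p]/2$ as $\delta\to0$. Therefore (6) gives

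$$
C\ \ge\ \frac4{1+\epsilon^2}\cdot\frac{1-p}{1+p(1-p)} .
$$

Letting $p$ and $\epsilon$ tend to zero yields $C\ge4$.

### 4.3 A Cell with No Mean Value Point

Let $X$ be uniform on $[-1-\delta,-1]\cup[1,1+\delta]$, and let $g(x)=2^{\alpha/2-1}\,\mathrm{sign}(x)$. Then $E[Y]=0$, while $\mu$ does not vanish on $S_1$. No point satisfies (5).

If the centroid $\xi_1=0\notin S_1$ is used instead, letting $\delta,\epsilon\to0$ in (6) gives $C\ge2^\alpha$. Together with Section 4.2, this shows that the constant in Corollary 1 is optimal.

## 5 Conclusions

We have derived the MSE bound for a fixed regression tree from a single comparison of variances, under the hypotheses of [5] alone. The constant must be 4 rather than 2, and the quantization vectors need not be mean value points. As in [5], the partition is non-random, and the error incurred by learning it from data is not addressed.

## Appendix

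The notation is that of Section 2.

**Theorem 1** *Assume (2) and (3), and let $\xi_i\in S_i$ be arbitrary. Then*

$$
0\le\Delta\le4m_Y^2\sum_iP_i\,K_i\,E_i\left[\|\mathbf X-\xi_i\|^\alpha\right]. \tag{7}
$$

*In particular, (4) holds with $C=4$.*

*Proof of Theorem 1*

By (3), $Y$ is square integrable. The residual $Y-\mu(\mathbf X)$ is orthogonal to every square integrable function of $\mathbf X$, and $E[Y|Q(\mathbf X)]=E_i[\mu(\mathbf X)]$ on $\{\mathbf X\in\pi_i\}$. Hence

$$
\Delta=E\left[(\mu(\mathbf X)-E[Y|Q(\mathbf X)])^2\right]=\sum_iP_i\,\mathrm{var}_i\,\mu(\mathbf X)\ \ge0. \tag{8}
$$

For any two points $\mathbf x,\mathbf x'$ at which (3) holds, the Cauchy-Schwarz inequality and $(u+v)^2\le2u^2+2v^2$ give

$$
(\mu(\mathbf x)-\mu(\mathbf x'))^2=\left(\int y\,(r_{\mathbf x}+r_{\mathbf x'})(r_{\mathbf x}-r_{\mathbf x'})\,dy\right)^2\le4m_Y^2\int(r_{\mathbf x}-r_{\mathbf x'})^2\,dy. \tag{9}
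$$

Average (9) over $\mathbf x,\mathbf x'$ drawn independently from the law of $\mathbf X$ given $\mathbf X\in\pi_i$. For i.i.d. square integrable $U,U'$ and any constant $c$, we have $\frac12E(U-U')^2=\mathrm{var}\,U\le E(U-c)^2$. This applies to $U=\mu(\mathbf X)$. It also applies to $U=r_{\mathbf X}(y)$ for almost every $y$, because $\int E_i[r_{\mathbf X}^2(y)]\,dy=1$. Taking $c=r_{\xi_i}(y)$, interchanging non-negative integrals, and using (2), we obtain

$$
\begin{aligned}
\mathrm{var}_i\,\mu(\mathbf X)&\le4m_Y^2\int\mathrm{var}_i\,r_{\mathbf X}(y)\,dy\\
&\le4m_Y^2\,E_i\int(r_{\mathbf X}-r_{\xi_i})^2\,dy\ \le\ 4m_Y^2K_i\,E_i\left[\|\mathbf X-\xi_i\|^\alpha\right].
\end{aligned} \tag{10}
$$

Substituting (10) into (8) gives (7). □

The next statement is needed only for quantization vectors lying outside $S_i$. Its proof borrows McShane's formula for extending a Lipschitz function [4].

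**Corollary 1** *Assume (2) and (3). For arbitrary $\xi_i\in\mathbb R^m$, the bound (7) holds with 4 replaced by $C_\alpha=\max(4,2^\alpha)$.*

*Proof of Corollary 1*

Fix $i$. Let $G$ be the set of points of $S_i$ at which (3) holds, and put $\rho(\mathbf x)=(C_\alpha m_Y^2K_i\|\mathbf x-\xi_i\|^\alpha)^{1/2}$. For $u,v\ge0$ we have $2(u+v)^{\alpha/2}\le C_\alpha^{1/2}(u^{\alpha/2}+v^{\alpha/2})$, by subadditivity if $\alpha\le2$ and by convexity if $\alpha>2$. So (9), (2) and the triangle inequality give

$$
\mu(\mathbf x)-\rho(\mathbf x)\le\mu(\mathbf x')+\rho(\mathbf x'),\qquad\mathbf x,\mathbf x'\in G.
$$

The number $c=\inf_G(\mu+\rho)$ therefore satisfies $|\mu-c|\le\rho$ on $G$. Hence $\mathrm{var}_i\,\mu(\mathbf X)\le E_i[\rho^2(\mathbf X)]$, and the result follows from (8). □

## References

[1] S.L. Cotter, M. Dashti, A.M. Stuart, "Approximation of Bayesian inverse problems for PDEs," arXiv:0909.2126.

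[2] M. Fozunbal, "On regret of parametric mismatch in minimum mean square error estimation," arXiv:1006.1382, 2010.

[3] J. Lee, M. Raginsky, P. Moulin, "On MMSE estimation from quantized observations in the nonasymptotic regime," arXiv:1504.06029, 2015.

[4] E.J. McShane, "Extension of range of functions," *Bull. Amer. Math. Soc.*, vol. 40, pp. 837-842, 1934.

[5] O. Michel, A. Hero, A.E. Badel, "Tree-structured nonlinear signal modeling and prediction," *IEEE Trans. on Signal Processing*, vol. 47, no. 11, pp. 3027-3041, 1999. Statements and numbering are quoted from the manuscript dated April 16, 1999.

[6] J.K. Wolf, J. Ziv, "Transmission of noisy information to a noisy receiver with minimum distortion," *IEEE Trans. on Inform. Theory*, vol. 16, no. 4, pp. 406-411, 1970.
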